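# Sharp Depth Bounds for Programmable Interferometers at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programmable interferometers realize a unitary transformation of $N$ modes by alternating fixed mixers with tunable phase masks. Exact universality requires about $N$ masks and $N^2$ phase shifters, and this cost is a central obstacle to scaling. This study determines the cost when an error $\varepsilon$ in operator norm is allowed. With $L=\log(2/\varepsilon)$, the minimum number of masks is $(1+o(1))\,NL/(L+\frac12\log N)$, and the minimum number of phase shifters is asymptotically $N$ times as large. At any fixed accuracy, order $N^2/\log N$ phase shifters are therefore necessary and sufficient. Independent Haar-random mixers attain the optimum for all targets simultaneously. The lower bound comes from a covering estimate suggested by the quantum Fisher information volume. The upper bound rests on an estimate for zero-weight multiplicities in representations of the unitary group. We also obtain the optimal error at a prescribed depth and an exact universality guarantee for random mixers.

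## 1 Introduction

Programmable linear optics underlies photonic quantum computing, optical neural networks, and spatial mode conversion. The meshes of Reck et al. [2] and Clements et al. [3] realize every $N\times N$ unitary with about $N^2$ tunable phases. Bell and Walmsley [4] arrange these phases in $N+O(1)$ layers. A second family of devices alternates full phase masks with fixed multimode mixers [5]. For Fourier mixers, $O(N)$ masks suffice [6]. For random and other dense mixers, numerical studies find that about $N$ masks suffice [7, 8]. Dimension counting shows that exact universality is impossible with fewer.

A physical device only needs to be accurate to some tolerance, and dimension counting then no longer applies. This raises the question of whether order $N^2$ tunable elements are still necessary. Covering arguments leave room for a logarithmic saving, as in the bounds of Knill [9] for quantum circuits and of Frerix and Bruna [10] for Givens rotations. For interferometers, such arguments give $\Omega(N^2/\log N)$ phase shifters at fixed error. Earlier work on reducing the cost has studied the pruning of meshes [11] and limits on the size of the phase shifts [12]. Rosenthal [13] obtained a logarithmic saving for qubit state preparation, using exponentially many ancillas and a circuit that depends on the target. An interferometer has a fixed layout, so all information about the target must be held in its phases. We are not aware of an earlier construction that approximates every unitary with $o(N^2)$ phase shifters.

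This work closes the gap and determines the leading constant. Our starting point is the approach of Khanal and Rivas [1] to generalization in quantum machine learning. They measure the complexity of a model by comparing the volume of its parameter space with that of a small ball in the quantum Fisher geometry. For an interferometer, this comparison predicts that each phase can carry $\frac12\log N$ more nats than the accuracy of the target suggests. We prove that no device does better and that random mixers realize the prediction. A similar half-logarithm is familiar from the coin-weighing problem [14].

The paper is organized as follows. Section 2 defines the model. Sections 3 and 4 discuss its Fisher information and effective dimension. Section 5 states the main theorem and two corollaries. Section 6 discusses their scope, and Section 7 concludes. The appendices contain the proofs.

## 2 Preliminary Definitions

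Logarithms are natural. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$.

### 2.1 Programmable Interferometers

A *phase shifter* multiplies one of the $N$ modes by a tunable factor $e^{i\theta_j}$. A *device with $d$ phase shifters* is a product $U(\theta)$ of $d$ such factors, each with its own parameter, interleaved with arbitrary fixed unitaries in $\mathrm U(N)$.

A *phase mask* is a tunable diagonal unitary $\Phi(\theta)=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_N})$. A *device with $M$ masks* has the form

$$U(\theta)=W_M\,\Phi(\theta^{(M)})\,W_{M-1}\cdots W_1\,\Phi(\theta^{(1)})\,W_0, \tag{1}$$

where the *mixers* $W_j\in\mathrm U(N)$ are fixed. It has $d=NM$ phase shifters.

### 2.2 Approximate Universality

On $G=\mathrm{PU}(N)$ we use the bi-invariant metric

$$\operatorname{dist}(U,V)=\min_\varphi\|U-e^{i\varphi}V\|.$$

A device is *$\varepsilon$-universal* if every $V\in\mathrm U(N)$ satisfies $\operatorname{dist}(U(\theta),V)\le\varepsilon$ for some $\theta$. A mask can supply any global phase, so for devices of the form (1) this is the same as approximation in operator norm.

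We fix $\varepsilon_0<2$ and $\delta\in(0,1)$ throughout, and consider $0<\varepsilon\le\varepsilon_0$. Positive constants $c,C$ may depend on $\varepsilon_0$ and $\delta$ and may change between occurrences. All asymptotics are for $N\to\infty$, uniformly in $\varepsilon$.

## 3 Fisher Information

Associate with a device the state $(U(\theta)\otimes I)|\Omega\rangle$, where $|\Omega\rangle$ is maximally entangled. Let $\mathcal F(\theta)$ be its quantum Fisher information matrix. Each phase is generated by a rank-one projector, so

$$\mathcal F_{jj}=4\left(\frac1N-\frac1{N^2}\right).$$

Hadamard's inequality gives $\sqrt{\det\mathcal F}\le(2/\sqrt N)^d$. The unit ball of $\mathbb R^d$ has volume $V_d\ge(2/\sqrt d)^d$. Comparing the two volumes, in the spirit of [1], yields

$$\frac{1}{V_d\,\varepsilon^d}\int_{[0,2\pi]^d}\sqrt{\det\mathcal F(\theta)}\,d\theta\ \le\ \left(\frac{2\pi\sqrt{d/N}}{\varepsilon}\right)^d. \tag{2}$$

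When $d=N^{2-o(1)}$, this suggests about $\sqrt N/\varepsilon$ useful settings per phase. There are about $(2/\varepsilon)^{N^2}$ distinguishable targets. Equating the two counts predicts Theorem 5.1.

A volume ratio alone does not bound a covering number from above. We therefore do not invoke the covering lemma of [1], and prove the counterpart of (2) directly in Lemma A.1.

## 4 Effective Dimension

One of the effective dimensions considered in [1] is $d_{\mathrm{eff}}=\max_\theta\operatorname{rank}\mathcal F(\theta)$. By Sard's theorem, exact universality requires $d_{\mathrm{eff}}=N^2-1$. Each mask contributes at most $N-1$ to the rank, so it also requires $M\ge N+1$.

At finite accuracy, a set of much smaller dimension can pass near every target, provided that it has enough volume and is spread evenly. Equation (2) addresses the volume. Most of our proof concerns the even spreading.

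## 5 Universality Bound

We now state the main result. Its proof is completed in Appendix C.

**Theorem 5.1 [Universality Threshold for Programmable Interferometers].** *Let $0<\varepsilon\le\varepsilon_0$, and define*

$$L=\log\frac2\varepsilon,\qquad M_*=\frac{NL}{L+\frac12\log N}. \tag{3}$$

*For all sufficiently large $N$, the following hold.*

- ***Necessity.*** *Every $\varepsilon$-universal device has at least $(1-\delta)NM_*$ phase shifters. In particular, an $\varepsilon$-universal device of the form (1) has at least $(1-\delta)M_*$ masks.*
- ***Sufficiency.*** *Suppose that $\varepsilon\ge e^{-N/\log N}$ and $M\ge(1+\delta)M_*$. If the mixers in (1) are independent and Haar-random, then the device is $\varepsilon$-universal with probability $1-o(1)$.*

The probability is over the mixers only. One draw of the mixers serves every target. Table 1 lists several regimes.

| Error $\varepsilon$ | Masks | Phase shifters |
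|---|---|---|
| fixed | $2\log(2/\varepsilon)\,N/\log N$ | $2\log(2/\varepsilon)\,N^2/\log N$ |
| $N^{-1/2}$ | $N/2$ | $N^2/2$ |
| $N^{-1}$ | $2N/3$ | $2N^2/3$ |
| $N^{-2}$ | $4N/5$ | $4N^2/5$ |
| $N^{-\omega(1)}$ | $N$ | $N^2$ |

*Table 1. Optimal resources, up to a factor $1+o(1)$.*

**Corollary 5.2 [Optimal Counts and Errors].** *Uniformly for $0<\varepsilon\le\varepsilon_0$, the minimum numbers of masks and phase shifters in an $\varepsilon$-universal device are $(1+o(1))M_*$ and $(1+o(1))NM_*$. Let $E(N,M)$ be the least worst-case error attainable with $M$ masks. Then, for fixed $t>0$ and $0<\alpha<1$,*

$$E\left(N,\left\lfloor\frac{tN}{\log N}\right\rfloor\right)\to2e^{-t/2},\qquad E(N,\lfloor\alpha N\rfloor)=N^{-\frac{\alpha}{2(1-\alpha)}+o(1)}.$$

*Proof.* Theorem 5.1 gives the counts, except for the upper bound when $\varepsilon<e^{-N/\log N}$. In that range $M_*=(1-o(1))N$, and the exact construction with $N+O(1)$ masks [4] suffices.

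For fixed $\varepsilon$ we have $M_*\sim2NL/\log N$. For $\varepsilon=N^{-\gamma}$ we have $M_*\sim2\gamma N/(2\gamma+1)$. Apply the theorem with $\varepsilon$, respectively $\gamma$, slightly above and slightly below the claimed value. ∎

The same estimates also apply at zero error.

**Corollary 5.3 [Exact Synthesis with Random Mixers].** *With probability $1-o(1)$ over independent Haar mixers, a device with $\lceil(1+\delta)N\rceil$ masks exactly realizes all unitaries outside a set of Haar measure at most $e^{-cN^2}$. With probability $1-o(1)$, a device with twice as many masks exactly realizes every unitary.*

*Proof.* The first statement follows from the case $\varepsilon=0$ of Lemma C.1. For the second, write the middle mixer as a product of two independent Haar unitaries. With probability $1-o(1)$, the two halves have reachable sets $A,B\subset G$ of measure greater than $1/2$. For every $V$, the sets $A$ and $VB^{-1}$ then intersect, so $V\in AB$. ∎

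## 6 Discussion

The theorem separates two notions of capacity. At fixed accuracy, an optimal device has effective dimension $O(N^2/\log N)$, and the unitaries that it realizes exactly form a null set. It nevertheless approximates every target. The Fisher volume predicts the threshold, including its constant, whereas the rank of the Fisher matrix does not.

The shorter device is not unusually sensitive to independent phase noise. Suppose that all phases receive independent errors with a common symmetric law $\xi$ of variance $\tau^2$. The perturbed unitary $\widetilde U$ has mean $(\mathbb E\cos\xi)^M U$. Hence

$$\frac1N\,\mathbb E\|\widetilde U-U\|_F^2=2\left(1-(\mathbb E\cos\xi)^M\right)\le M\tau^2.$$

The results have several limitations. They count tunable elements, and do not charge for the fixed mixers. The lower bound concerns lossless devices on $N$ modes in which each phase shifter is traversed once. The upper bound proves that suitable phases exist, but gives no efficient algorithm for finding them. The error terms decay slowly, and we make no numerical claims about small devices.

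## 7 Conclusions

We have determined the asymptotically optimal numbers of phase masks and phase shifters for approximate universality. At fixed accuracy, both are smaller than their exact counterparts by a factor of order $\log N$. At inverse-polynomial accuracy, a constant-factor saving remains. Natural next questions are whether Fourier mixers attain the same threshold and whether the phases can be computed efficiently.

## Appendix A

### A.1 Covering Numbers of a Device

The following lemma makes (2) rigorous. It uses randomized rounding of angles, an idea that also appears in [15].

**Lemma A.1 [Covering Number].** *Consider a device with $d\ge1$ phase shifters. For $\eta>0$, let $Q=\lceil\pi\sqrt{d/N}/\eta\rceil$. There is a set of at most $Q^d$ unitaries within Frobenius distance $\eta\sqrt N$ of which every $U(\theta)$ lies.*

*Proof.* Round each $\theta_j$ independently and without bias to an adjacent point of $(2\pi/Q)\mathbb Z$, and call the resulting unitary $\widetilde U$. The rounding error $\xi_j$ has mean zero and variance at most $\pi^2/Q^2$. Thus $|\mathbb Ee^{i\xi_j}-1|\le\pi^2/(2Q^2)$.

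The mean of each rounded shifter is a contraction. It differs from the original shifter by a matrix of rank at most one and norm at most $\pi^2/(2Q^2)$. By independence and telescoping,

$$\|\mathbb E\widetilde U-U\|_1\le\frac{d\pi^2}{2Q^2}.$$

Therefore

$$\mathbb E\|\widetilde U-U\|_F^2=2\operatorname{Re}\operatorname{Tr}\big[U^\dagger(U-\mathbb E\widetilde U)\big]\le\frac{d\pi^2}{Q^2}\le\eta^2N.$$

Some grid point attains this bound. ∎

### A.2 Volumes of Balls

Let $v_N(\varepsilon)$ be the Haar measure of $\{U\in\mathrm U(N):\|U-I\|\le\varepsilon\}$. The eigenvalues of a Haar unitary have density $|\Delta(z)|^2/N!$ relative to the uniform law on the torus, where $\Delta(z)=\prod_{i<j}(z_i-z_j)$.

Widom's theorem [16] implies that, for fixed $0<\varphi<\pi$, all eigenvalues lie in the arc $|\arg z|\le\varphi$ with probability $\sin(\varphi/2)^{N^2+o(N^2)}$.

**Lemma A.2 [Ball Volumes].** *For $0<\varepsilon\le2$ we have $v_N(\varepsilon)\ge(\varepsilon/9)^{N^2}$. Uniformly for $\varepsilon$ bounded away from $2$,*

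$$\log\frac1{v_N(\varepsilon)}=(1+o(1))N^2\log\frac2\varepsilon. \tag{4}$$

*The probability that at least $N-s$ eigenvalues lie within $\varepsilon$ of $1$ is at most $4^{sN}v_{N-s}(\varepsilon)$.*

*Proof.* The map $H\mapsto e^{iH}$ is 1-Lipschitz from the Hermitian ball $\|H\|\le\pi$ onto $\mathrm U(N)$. That ball has an $\varepsilon$-net with at most $(1+2\pi/\varepsilon)^{N^2}$ points. This gives the first claim.

The eigenvalue density gives $v_N(\varepsilon)\le(2\varepsilon)^{N(N-1)}$. These two bounds prove (4) when $\varepsilon\to0$. For fixed $\varepsilon=2\sin(\varphi/2)$, equation (4) is Widom's theorem. Monotonicity in $\varepsilon$ makes the convergence uniform on compact subsets of $(0,2)$.

For the last claim, choose the $s$ unrestricted eigenvalues. At most $sN$ factors $|z_i-z_j|^2$ involve them, and each is at most $4$. The probability is thus at most

$$\binom Ns\frac{(N-s)!}{N!}\,4^{sN}v_{N-s}(\varepsilon)\le4^{sN}v_{N-s}(\varepsilon).\qquad∎$$

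## Appendix B

### B.1 Representations of the Unitary Group

We recall standard facts [17]. The irreducible representations $\pi_\lambda$ of $\mathrm U(n)$ are indexed by nonincreasing vectors $\lambda\in\mathbb Z^n$. Write $\chi_\lambda$ for the character and $\ell_i=\lambda_i+\frac{n+1}2-i$. The dimension is

$$D_\lambda=\prod_{i<j}\frac{\ell_i-\ell_j}{j-i}. \tag{5}$$

The representation descends to $\mathrm{PU}(n)$ exactly when $\sum_i\lambda_i=0$. We call such $\lambda$ *balanced*. Define

$$k(\lambda)=\frac12\sum_i|\lambda_i|,\qquad x(\lambda)=\frac{\log D_\lambda}{\binom n2},\qquad q_\lambda=\frac{\mathbb E_\theta\,\chi_\lambda(\Phi(\theta))}{D_\lambda},$$

where $\theta$ is uniform. The operator $\Pi_\lambda=\mathbb E_\theta\,\pi_\lambda(\Phi(\theta))$ is the projector onto the zero-weight space, so $q_\lambda=\operatorname{Tr}\Pi_\lambda/D_\lambda$.

A balanced $\lambda$ with $k(\lambda)=k$ has entries in $[-k,k]$ and occurs in $U^{\otimes k}\otimes\overline U^{\otimes k}$. Among balanced $\lambda$, we therefore have

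$$\#\{\lambda:k(\lambda)=k\}\le(2k+1)^n,\qquad\sum_{k(\lambda)=k}D_\lambda^2\le n^{4k}. \tag{6}$$

Finally, the restriction of $\pi_\lambda$ to $\mathrm U(n-1)$ is the direct sum of the $\pi_\nu$ with $\lambda_i\ge\nu_i\ge\lambda_{i+1}$ for all $i$. We say that these $\nu$ *interlace* $\lambda$. On the summand $\pi_\nu$, the last diagonal phase acts with weight $\sum_i\lambda_i-\sum_i\nu_i$.

### B.2 Bounding Characters

We start from the Gelfand–Naimark expression for a character as an average of principal minors.

**Lemma B.1 [Character Bound].** *Let $n\ge4$, let $\lambda\in\mathbb Z^n$ be balanced, and put $k=k(\lambda)$ and $r=\lceil n/2\rceil$. Let $u$ be a uniform unit vector in $\mathbb C^n$, and let $\beta\sim\mathrm{Beta}(r,n-1-r)$ be independent of $u$. For every $g\in\mathrm U(n)$,*

$$\frac{|\chi_\lambda(g)|}{D_\lambda}\le\mathbb E\exp\left(-\frac k4\,\beta\,\big(1-|\langle u|g|u\rangle|^2\big)\right). \tag{7}$$

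*Proof.* We may assume $k\ge1$. Let $X=W^\dagger gW$ with $W$ Haar-random, and let $v$ be a unit highest-weight vector. Schur's lemma gives $\chi_\lambda(g)/D_\lambda=\mathbb E\langle v|\pi_\lambda(X)|v\rangle$.

Up to a power of the determinant, $v$ is the tensor product of the vectors $e_1\wedge\cdots\wedge e_j$, each taken $\lambda_j-\lambda_{j+1}$ times. Hence

$$|\langle v|\pi_\lambda(X)|v\rangle|=\prod_{j<n}|\det X_{[j]}|^{\lambda_j-\lambda_{j+1}},$$

where $X_{[j]}$ is the upper-left $j\times j$ block. If $B$ is the block below it, unitarity gives

$$|\det X_{[j]}|^2=\det(I-B^\dagger B)\le e^{-\|B\|_F^2}.$$

The block to the right of $X_{[j]}$ has the same Frobenius norm as $B$. Multiplying over $j$ gives

$$|\langle v|\pi_\lambda(X)|v\rangle|\le\exp\Big(-\frac14\sum_{i,j}|\lambda_i-\lambda_j|\,|X_{ji}|^2\Big). \tag{8}$$

Set $\kappa=\sum_i|\lambda_i-\lambda_r|$. Since $\lambda$ is balanced, $n|\lambda_r|\le\kappa$. Thus $2k\le\kappa+n|\lambda_r|\le2\kappa$.

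If $\lambda_i>\lambda_r$, let $S_i$ consist of the last $r$ indices. If $\lambda_i<\lambda_r$, let it consist of the first $r$ indices. In either case $i\notin S_i$, and $|\lambda_i-\lambda_j|\ge|\lambda_i-\lambda_r|$ for $j\in S_i$. The sum in (8) is therefore at least

$$\sum_{i:\,\lambda_i\ne\lambda_r}|\lambda_i-\lambda_r|\,T_i,\qquad T_i=\sum_{j\in S_i}|X_{ji}|^2.$$

The entry $X_{ii}$ has the law of $\langle u|g|u\rangle$. Given $X_{ii}$, the rest of column $i$ is a unitarily invariant vector in $\mathbb C^{n-1}$ with squared norm $1-|X_{ii}|^2$. Each $T_i$ thus has the law of $T=\beta(1-|\langle u|g|u\rangle|^2)$.

By convexity, with weights $|\lambda_i-\lambda_r|/\kappa$, the mean of the right side of (8) is at most $\mathbb Ee^{-\kappa T/4}\le\mathbb Ee^{-kT/4}$. ∎

### B.3 Bounding Zero-Weight Fractions

**Lemma B.2 [A Full Mask].** *Let $N\ge4$ and $a=(N-1)/2$. Every balanced $\lambda\in\mathbb Z^N$ satisfies*

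$$q_\lambda\le\left(1+\frac{k(\lambda)}{64N}\right)^{-a}, \tag{9}$$

$$q_\lambda\le N^2(N+1)\,D_\lambda^{-2/(N+1)}. \tag{10}$$

*Proof.* Write $k=k(\lambda)$. The vector $w=(|u_j|^2)_j$ is uniform on the simplex. Put $\zeta=\sum_jw_je^{i\theta_j}$ and $Y=1-|\zeta|^2$. Lemma B.1 gives $q_\lambda\le\mathbb Ee^{-k\beta Y/4}$.

The law of $\zeta$ is that of a planar random flight [18], and we recall its derivation. For positive $y_j$, the Dirichlet integral gives $\mathbb E_w(\sum_jw_jy_j)^{-N}=\prod_jy_j^{-1}$. Taking $y_j=1-s\cos\theta_j$ with $|s|<1$ and averaging over $\theta$ yields

$$\mathbb E(1-s\operatorname{Re}\zeta)^{-N}=(1-s^2)^{-N/2}.$$

Since $\zeta$ is rotationally symmetric, comparison of coefficients gives

$$\mathbb E|\zeta|^{2p}=\frac{p!}{(a+1)(a+2)\cdots(a+p)}.$$

These are the moments of $\mathrm{Beta}(1,a)$. Hence $\Pr[Y\le t]=t^a$ on $[0,1]$.

Since $r-a\ge1/2$, we also have

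$$\mathbb E\beta^{-a}=\frac{\mathrm B(r-a,N-1-r)}{\mathrm B(r,N-1-r)}\le2(N-2)\binom{N-3}{r-1}\le16^a.$$

Thus $\Pr[\beta Y\le t]\le(16t)^a$, so $\beta Y$ stochastically dominates $Y/16$. It follows that $q_\lambda\le\mathbb Ee^{-kY/64}$.

If $Z\sim\mathrm{Gamma}(a+1)$ is independent of $Y$, then $YZ\sim\mathrm{Gamma}(a)$. For $s\ge0$, Jensen's inequality gives

$$\mathbb Ee^{-sY}\le\mathbb Ee^{-sYZ/(a+1)}=\left(1+\frac s{a+1}\right)^{-a}.$$

Taking $s=k/64$ proves (9).

For (10), Weyl's character formula gives $|\chi_\lambda|\le N!/|\Delta|$. We also have $|\chi_\lambda|\le D_\lambda$. Dyson's integral [19] states that

$$\mathbb E_\theta|\Delta|^{-s}=\frac{\Gamma(1-Ns/2)}{\Gamma(1-s/2)^N}\qquad(s<2/N).$$

For $s=2/(N+1)$, this is at most $N+1$. Therefore

$$q_\lambda\le\mathbb E\left(\frac{|\chi_\lambda|}{D_\lambda}\right)^s\le(N!)^s(N+1)D_\lambda^{-s},$$

and $(N!)^s\le N^2$. ∎

These two bounds suffice when $x(\lambda)$ is much smaller or much larger than $\log N$. The intermediate range needs two further lemmas.

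**Lemma B.3 [A Single Phase].** *Let $n\ge4$, and let $\nu\in\mathbb Z^n$ be balanced. Let $p_\nu$ be the fraction of the dimension of $\pi_\nu$ on which one given diagonal phase acts trivially. If $x(\nu)$ exceeds a sufficiently large absolute constant, then*

$$p_\nu\le C\left(n^{-1/2}e^{-x(\nu)}+(2/\pi)^n\right).$$

*Proof.* Put $k=k(\nu)$ and $\phi(t)=\chi_\nu(\operatorname{diag}(e^{it},1,\dots,1))/D_\nu$. Then

$$p_\nu=\frac1{2\pi}\int_{-\pi}^\pi\phi(t)\,dt.$$

In (7), the exponent is now $-k\beta w_1(1-w_1)\sin^2(t/2)$. The density of $w_1$ is at most $n$, so $\mathbb Ee^{-sw_1(1-w_1)}\le4n/s$ for $s>0$. Also $\mathbb E\beta^{-1}=(n-2)/(r-1)\le2$. Hence

$$|\phi(t)|\le\frac{Cn}{kt^2}\qquad(0<|t|\le\pi). \tag{11}$$

The one-variable form of Weyl's formula [20] is

$$\phi(t)=\frac{(n-1)!}{(2i\sin(t/2))^{n-1}}\sum_j\frac{e^{it\ell_j}}{\prod_{j'\ne j}(\ell_j-\ell_{j'})}.$$

The sum is a divided difference. By the Hermite–Genocchi formula, it equals $(it)^{n-1}\mathbb Ee^{itZ}/(n-1)!$, where $Z=\sum_j\ell_jw_j$. Thus

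$$\mathbb Ee^{itZ}=\phi(t)\,S(t)^{n-1},\qquad S(t)=\frac{\sin(t/2)}{t/2}.$$

The variable $Z$ is a linear image of the uniform law on a simplex, so it has a log-concave density $f_Z$. Its variance is

$$\frac{\sum_j\ell_j^2}{n(n+1)}\ge\frac{\sum_j\nu_j^2}{n(n+1)}\ge\frac{4k^2}{n^2(n+1)}.$$

A log-concave density on the line is bounded by the reciprocal of its standard deviation [21]. Consequently $f_Z(0)\le n^{3/2}/k$.

On $[-\pi,\pi]$ we have $0\le1-S(t)^{n-1}\le\min(1,nt^2)$. Fourier inversion and (11) give

$$|p_\nu-f_Z(0)|\le\frac{Cn}k\int_{-\pi}^{\pi}\frac{\min(1,nt^2)}{t^2}\,dt+\int_{|t|>\pi}\left(\frac2{|t|}\right)^{n-1}dt.$$

Therefore $p_\nu\le C(n^{3/2}/k+(2/\pi)^n)$.

It remains to compare $k$ with $x(\nu)$. In (5), the arithmetic mean of the numerators is at most $n+4k/n$. The geometric mean of the denominators is at least $cn$. Thus $e^{x(\nu)}\le C(1+k/n^2)$. For large $x(\nu)$ this gives $k\ge cn^2e^{x(\nu)}$, which proves the lemma. ∎

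**Lemma B.4 [Counting Branches].** *For any nonincreasing $\nu\in\mathbb Z^n$ with $n\ge2$, let $b(\nu)$ be the number of vectors that interlace it. Put $R=\ell_1-\ell_n$. Then*

$$b(\nu)\le D_\nu^{2/n}(2+2\log R)^{n-1}.$$

*Proof.* The number $b(\nu)$ is the product of the $n-1$ gaps $\ell_j-\ell_{j+1}$, each of which is at least $1$.

Fix $i$. For $j\ne i$, let $\gamma_{ij}$ be the gap adjacent to $\ell_j$ on the side facing $\ell_i$. Every gap occurs exactly once as $j$ varies. On either side of $i$, the first ratio $\gamma_{ij}/|\ell_i-\ell_j|$ equals $1$. By $1-t\le\log(1/t)$ and telescoping, the remaining ratios on that side sum to at most $\log R$. The arithmetic–geometric mean inequality gives

$$b(\nu)\le\left(\frac{2+2\log R}{n-1}\right)^{n-1}\prod_{j\ne i}|\ell_i-\ell_j|.$$

Multiply over $i$, and use (5) together with $|j-i|\le n-1$. ∎

**Lemma B.5 [Zero-Weight Bound].** *Uniformly over balanced $\lambda\in\mathbb Z^N$ with $k(\lambda)>k_0:=N^2/\log^2N$,*

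$$\log\frac1{q_\lambda}\ge(1-o(1))\,N\left(x(\lambda)+\frac12\log N\right). \tag{12}$$

*Proof.* Write $x=x(\lambda)$ and $k=k(\lambda)$. If $x\le\sqrt{\log N}$, use (9). If $x\ge\log^2N$, use (10). If $x\le\log^2N$ and $k\ge e^{\log^3N}$, use (9) again. We may therefore assume that

$$\sqrt{\log N}<x<\log^2N,\qquad k<e^{\log^3N}.$$

Consider the Markov chain that starts at $\lambda^{(N)}=\lambda$ and moves from $\lambda^{(n)}$ to an interlacing $\lambda^{(n-1)}$ with probability $D_{\lambda^{(n-1)}}/D_{\lambda^{(n)}}$. By the branching rule, $q_\lambda$ is the probability that every $\lambda^{(n)}$ is balanced.

We first show that $x_n=x(\lambda^{(n)})$ is unlikely to fall much below $x$. Define

$$\xi_n=\log\frac{D_{\lambda^{(n)}}}{b(\lambda^{(n)})\,D_{\lambda^{(n-1)}}}.$$

Summing over the next state gives $\mathbb E[e^{\xi_n}\mid\lambda^{(n)}]=1$. Every state of the chain has $R\le2k+N$. Put

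$$\Lambda=\log\big(2+2\log(2k+N)\big)=O(\log\log N).$$

Lemma B.4 gives

$$\log D_{\lambda^{(n-1)}}\ge\left(1-\frac2n\right)\log D_{\lambda^{(n)}}-(n-1)\Lambda-\xi_n.$$

Dividing by $\binom{n-1}2$, we obtain

$$x_{n-1}\ge x_n-\frac{2\Lambda}{n-2}-\frac{\xi_n}{\binom{n-1}2}. \tag{13}$$

Let $m=\lceil N/\log N\rceil$. For $j>m$, the ratio $\binom m2/\binom{j-1}2$ lies in $(0,1]$. Jensen's inequality and successive conditioning show that, for $m\le n\le N$,

$$\mathbb E\exp\left(\binom m2\sum_{j=n+1}^N\frac{\xi_j}{\binom{j-1}2}\right)\le1.$$

By Markov's inequality, all these sums are at most $1$, except with probability at most $Ne^{-\binom m2}$. Outside that event, (13) gives $x_n\ge y$ for all $m\le n\le N$, where

$$y=x-1-2\Lambda\sum_{j=m+1}^N\frac1{j-2}=x-O\big((\log\log N)^2\big)=(1-o(1))x.$$

Now suppose that $n>m$, that $\lambda^{(n)}$ is balanced, and that $x_n\ge y$. The probability that the next state is balanced is $p_{\lambda^{(n)}}$. By Lemma B.3, it is at most $Cm^{-1/2}e^{-y}$. The term $(2/\pi)^n$ is absorbed because $y\le\log^2N$. Hence

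$$q_\lambda\le Ne^{-\binom m2}+\left(Cm^{-1/2}e^{-y}\right)^{N-m}.$$

Since $N(x+\log N)=o(m^2)$ and $m=o(N)$, this proves (12). ∎

## Appendix C

### C.1 Approximating Most Targets

We use Fourier analysis on $G$, as in the study of random walks on compact groups [22]. Here the mixers are drawn once, and only the phases are averaged.

For the next lemma we also allow $\varepsilon=0$, with $L=\infty$ and $M_*=N$. Set

$$M_1=\lceil(1+\delta/2)M_*\rceil,\qquad M_2=\lceil\delta M_*/8\rceil,\qquad M_0=M_1+M_2,$$

and let $\varepsilon'=(1-1/\log N)\varepsilon$. Note that $M_2\ge cN/\log N$.

**Lemma C.1 [Most Targets].** *With probability $1-o(1)$ over independent Haar mixers, the targets at distance greater than $\varepsilon'$ from the reachable set of a device with $M_0$ masks have Haar measure at most $e^{-cN^2}$.*

*Proof.* First let $\varepsilon>0$. For fixed mixers, let $\mu$ be the law of $U(\theta)$ in $G$ under uniform phases. Its Fourier coefficient at a balanced $\lambda$ is

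$$\widehat\mu_\lambda=\pi_\lambda(W_{M_0})\,\Pi_\lambda\,\pi_\lambda(W_{M_0-1})\cdots\Pi_\lambda\,\pi_\lambda(W_0).$$

Schur's lemma gives $\mathbb E_W[\pi_\lambda(W)^\dagger\Pi_\lambda\pi_\lambda(W)]=q_\lambda I$. Applying this once per mask yields

$$\mathbb E\|\widehat\mu_\lambda\|_F^2=D_\lambda q_\lambda^{M_0}. \tag{14}$$

Let $\psi$ be the uniform probability density on the ball of radius $\varepsilon'$ about the identity in $G$. It is a class function, so its Fourier coefficients have the form $\psi_\lambda I$, with $|\psi_\lambda|\le1$. Parseval's identity gives $\sum_\lambda D_\lambda^2|\psi_\lambda|^2\le1/v_N(\varepsilon')$. Together with (4), this shows that

$$D_\lambda^2|\psi_\lambda|^2\le\exp\big((1+o(1))N^2\min\{x(\lambda),L\}\big). \tag{15}$$

The convolution $f=\mu*\psi$ vanishes at every target farther than $\varepsilon'$ from the reachable set. Its Fourier components are

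$$f_\lambda(V)=D_\lambda\psi_\lambda\operatorname{Tr}\big[\widehat\mu_\lambda\pi_\lambda(V)^\dagger\big].$$

By (14) and the Cauchy–Schwarz inequality,

$$\mathbb E\|f_\lambda\|_\infty\le D_\lambda^2q_\lambda^{M_0/2},\qquad\mathbb E\|f_\lambda\|_2^2=D_\lambda^2|\psi_\lambda|^2q_\lambda^{M_0}.$$

Write $f=1+f_{\mathrm{low}}+f_{\mathrm{high}}$, where the two parts collect the components with $1\le k(\lambda)\le k_0$ and $k(\lambda)>k_0$.

*Low frequencies.* For $k\le k_0$, concavity gives

$$\log\left(1+\frac k{64N}\right)\ge\frac k{k_0}\log\left(1+\frac{k_0}{64N}\right)\ge\frac{k\log^3N}{2N^2}.$$

Equations (6) and (9) then imply

$$\mathbb E\|f_{\mathrm{low}}\|_\infty\le\sum_{k\ge1}N^{4k}e^{-ck\log^2N}=o(1).$$

*High frequencies.* For $x\ge0$ and $h=\frac12\log N$,

$$\frac{L(x+h)}{L+h}\ge\min\{x,L\}.$$

Equations (3), (12), and (15) therefore give $D_\lambda^2|\psi_\lambda|^2q_\lambda^{M_1}\le1$ for large $N$. For $k>k_0$ we also have $1+k/(64N)\ge k^{1/3}$. Using (6) and (9) for the other $M_2$ masks, we obtain

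$$\mathbb E\|f_{\mathrm{high}}\|_2^2\le\sum_{k>k_0}(2k+1)^Nk^{-(N-1)M_2/6}\le e^{-cN^2}.$$

After decreasing $c$, Markov's inequality shows that, with probability $1-o(1)$,

$$\|f_{\mathrm{low}}\|_\infty\le\tfrac12,\qquad\|f_{\mathrm{high}}\|_2^2\le\tfrac14e^{-cN^2}.$$

Almost everywhere on $\{f=0\}$ we then have $|f_{\mathrm{high}}|\ge1/2$. This set therefore has measure at most $e^{-cN^2}$.

For $\varepsilon=0$, take $\psi_\lambda=1$. Inequality (15) holds by the definition of $x(\lambda)$, and (12) again gives $D_\lambda^2q_\lambda^{M_1}\le1$ at high frequencies. The same sums show that $\mu$ almost surely has a density $f\in L^2(G)$. This density vanishes almost everywhere outside the compact reachable set, and the conclusion follows in the same way. ∎

### C.2 Universality Bound

**Proof of Theorem 5.1.**

*Necessity.* Consider an $\varepsilon$-universal device with $d$ phase shifters. Since $NM_*\le N^2$, we may assume $d\le N^2$. Put

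$$\eta=\frac{\varepsilon}{\log^2N},\qquad\tau=\frac\varepsilon{\log N},\qquad s=\left\lceil\frac{4N}{\log^2N}\right\rceil.$$

Take the cover from Lemma A.1, or the single reachable unitary if $d=0$. Multiply it by $\lceil2\pi/\eta\rceil$ equally spaced global phases. The resulting set $\mathcal N$ satisfies

$$\log|\mathcal N|\le(1+o(1))\,d\left(L+\tfrac12\log N\right)+o(N^2L).$$

For each target $V$, there is a $\widetilde U\in\mathcal N$ such that

$$V-\widetilde U=A+B,\qquad\|A\|\le\varepsilon,\qquad\|B\|_F\le2\eta\sqrt N.$$

At most $s$ singular values of $B$ exceed $\tau$. Hence at most $s$ singular values of $V-\widetilde U$ exceed $\varepsilon+\tau$. Equivalently, at least $N-s$ eigenvalues of $\widetilde U^\dagger V$ lie within $\varepsilon+\tau$ of $1$.

Take $V$ Haar-random. A union bound and Lemma A.2 give

$$1\le|\mathcal N|\,4^{sN}v_{N-s}(\varepsilon+\tau)=|\mathcal N|\,e^{-(1+o(1))N^2L}.$$

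Thus $d\ge(1-o(1))NM_*$.

*Sufficiency.* Unused masks can be set to the identity, and multiplication by a fixed unitary preserves universality. It is therefore enough to treat

$$M=M_0+M_2+1\le(1+\delta)M_*.$$

Condition on mixers $W_0,\dots,W_{M_0}$ for which the conclusion of Lemma C.1 holds. Let $\mathcal B\subset G$ be its exceptional set, and write $|\cdot|$ for Haar measure. Then $|\mathcal B|\le e^{-cN^2}$.

Put $T=W_M\cdots W_{M_0+1}$ and $C_j=W_{M_0+j}\cdots W_{M_0+1}$ for $1\le j\le M_2$. The $C_j$ are independent Haar unitaries. Let each $\Phi_j$ be the diagonal eigenvalue matrix of a further independent Haar unitary. The matrices

$$X_j=C_j^\dagger\Phi_jC_j$$

are then independent and Haar-distributed.

Set mask $M_0+j+1$ to $\Phi_j$, and set the other added masks to the identity. This multiplies the output of the first $M_0$ masks on the left by $TX_j$. Let $\mathcal B'$ be the set of targets farther than $\varepsilon'$ from the reachable set of the full device. It follows that

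$$\mathcal B'\subseteq T\bigcap_{j=1}^{M_2}X_j\mathcal B.$$

By invariance of Haar measure and Fubini's theorem,

$$\mathbb E|\mathcal B'|\le|\mathcal B|^{M_2}\le e^{-cN^2M_2}.$$

If some target is farther than $\varepsilon$ from the reachable set, then $\mathcal B'$ contains a ball of radius $\varepsilon/\log N$. By Lemma A.2 and Markov's inequality, this has conditional probability at most

$$\exp\left(-cN^2M_2+N^2\log\frac{9\log N}{\varepsilon}\right).$$

The assumption $\varepsilon\ge e^{-N/\log N}$ implies $L+\log\log N=o(M_*)$. Since $M_2\ge\delta M_*/8$, the probability tends to zero. ∎
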